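# Root-n Inference on Multi-Step Spillovers from Aggregated Relational Data in a Single Low-Rank Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spillovers can travel several steps through a network, yet surveys often record only aggregated relational data (ARD): each person's number of ties to a few trait groups. Existing single-network theory fits a graph model to these counts and requires its error to be negligible relative to sampling error. We remove this requirement for bounded low-rank graphons whose latent space is spanned by the traits. We assume finite-valued covariates, independent treatment assignment, and ARD from every unit. Our method expands the response over trees and estimates each tree frequency from factorial moments of the counts, without estimating any unit's latent type. For correctly specified, identified response models of fixed radius with nondegenerate variance, it gives root-$n$, asymptotically normal estimators of response parameters and policy values. At bounded expected degree, the response may be any bounded function of the neighborhood that is smooth in its parameters. At higher densities, up to dense graphs, interactions among ties must weaken with the degree, as they do in diffusion with a bounded reproduction number. Given a model for outcome covariances, standard errors require no observed ties. The results cover sparse degree-corrected blockmodels, in which the graph model itself can be learned at best at a logarithmic rate.

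## 1 INTRODUCTION

A treatment given to one person can change the outcomes of friends, and of friends of friends. Measuring these effects seems to call for a map of the network. Many field studies can afford only ARD, which record how many contacts a respondent has in each of several groups but not who those contacts are.

Wilkins-Reeves, Lubold, Chandrasekhar, and McCormick (2026), henceforth WLCM, give an asymptotic theory for one partially observed network. They fit a graph model, average an estimating equation over the missing ties, and solve it. Their Theorem 3.2 establishes asymptotic normality under three hypotheses beyond standard regularity. The scores must satisfy the conditions of a dependent central limit theorem. The moments must be Lipschitz in the graph parameter. Finally, the graph-learning error $s(n)$ must be of smaller order than the sampling scale $r(n)$. For ARD, WLCM obtain $s(n)$ in a blockmodel through exact recovery of the block labels, and they leave sparse networks open.

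The rate condition is a serious obstacle. Suppose that people differ in sociability and have bounded expected degree. Then the distribution of sociability cannot be learned faster than $\log\log n/\log n$ in the worst case, even from the complete graph (Proposition 2.4).

This paper shows that root-$n$ inference from ARD does not require learning the graph model. The mean of a local response is, up to $O(1/n)$, a series in the frequencies of trees. Suppose that the graphon is bounded and of low rank, and that the traits span its latent space. Then each tree frequency is an explicit function of moments of the *expected* ARD profiles. Factorial moments of the observed counts estimate these moments at the root-$n$ rate, however noisy each unit's counts are. The main technical task is to control the whole infinite series when the counts are dependent.

Our main result, Theorem 3.3, proves the normal limit of WLCM's theorem for a new estimator in this model, with none of their three hypotheses assumed. It allows continuous latent types and nonlinear responses that reach any fixed number of steps. At bounded degree it covers every bounded response that is smooth in its parameters. At growing degree it covers responses satisfying the interaction bound of Definition 2.1. We retain correct specification, identification, and nondegenerate variance. Given a covariance model, we also obtain standard errors from ARD alone, and intervals for the policy value on the realized graph.

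The theorem does not contain WLCM's, which allows other measurements and general covariates and conditions on the measurement. Ours concerns ARD from all units, finite-valued covariates, and independent assignment, and its probabilities average over the network.

Section 2 describes the model, Section 3 gives the estimator and its asymptotics, and Section 4 verifies every assumption for diffusion. Appendix A contains the proofs.

### 1.1 RELATED WORK

Three literatures are relevant. The first recovers network structure from ARD. Breza et al. (2020, 2023) fit parametric formation models and give conditions for consistent estimation of network statistics. Alidaee et al. (2020) introduced low rank as the restriction that makes ARD informative; their error bound for link probabilities shrinks as the number of traits grows. We keep the number of traits fixed and do not estimate link probabilities.

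The second concerns spillovers with incomplete network data, where WLCM is the closest work. Boucher and Houndetoungan (2025) and Hayes and Levin (2026) study linear peer-effect models. Sun and Zhang (2026) prove consistency of regressions on imputed networks. Tseng (2026) studies identification of a one-step spillover slope when only some units report ARD. Averaging over a graphon to obtain a limit law follows Li and Wager (2022); Li and Lunde (2026) do so for spatial autoregressions with at least logarithmic degree. We know of no earlier root-$n$ result for general nonlinear multi-step responses from ARD with latent types at bounded degree.

The third supplies our tools. Subgraph expansions are standard (Lovász, 2012), and Bickel et al. (2011) use subgraph counts as network moments. Our central limit theorem uses the cumulant method of Janson (1988); Barbour and Röllin (2019) prove a related theorem for the configuration model. Lemma 2.3 is the exact case of the Nyström formula (Williams and Seeger, 2001), and Hsu et al. (2012) similarly eliminate hidden states by inverting an observable matrix. Factorial identities for mixed counts go back at least to Robbins (1956), and the preprint arXiv:2612.10942 uses factorial moments of ARD for community recovery. The recursion in Section 4 resembles the generating-function calculations of Newman (2003) for observed types. Proposition 2.4 is a supporting result, proved by standard moment matching (Kong and Valiant, 2017; Wu and Yang, 2020).

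## 2 ENVIRONMENT

Unit $i\in\{1,\dots,n\}$ has an observed mark $w_i=(a_i,X_i)$ in a finite set $\mathcal W$, consisting of a binary treatment and covariates. It also has a latent type $\xi_i\in\mathbb R^K$ and a shock $\varepsilon_i$. The triples $Z_i=(w_i,\xi_i,\varepsilon_i)$ are i.i.d. Given them, undirected ties form independently with

$$P(G_{ij}=1\mid Z_1,\dots,Z_n)=\frac dn\,W(\xi_i,\xi_j),$$

so $d=d_n$ is the scale of the degrees. Each pair also carries an i.i.d. shock $U_{ij}$, independent of everything above.

The trait groups $\mathcal T_1,\dots,\mathcal T_T$ are disjoint subsets of $\mathcal W$ and need not cover it. The analyst observes each unit's mark, its outcome $Y_i$, and its counts

$$y_{it}=\sum_j G_{ij}\mathbf 1\{w_j\in\mathcal T_t\},\qquad t=1,\dots,T.$$

The set $\mathcal W$, the number $T$, the response parameter and its parameter set, and the constants $R,\kappa,L,\gamma$ below are fixed. Everything else may vary with $n$, and "bounded" means uniformly in $n$.

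### 2.1 A STRUCTURAL CAUSAL MODEL WITH LOCAL RESPONSES

A *local statistic* of radius $R\ge1$ is a label-invariant rule, defined on all finite graphs, whose value $f_i$ depends only on the subgraph induced within distance $R$ of $i$ and on the variables $Z_v,U_e$ it carries. We take the outcome to be a local statistic. Counterfactual outcomes arise by changing treatments while holding the graph and shocks fixed.

A *pattern* $(H,i)$ is a connected graph $H$ with root $i$, possibly a single vertex. It has $e(H)$ edges and $v(H)$ vertices, and its radius is the largest distance in $H$ from $i$. By inclusion–exclusion (Appendix A.1), every local statistic has the expansion

$$f_i=\sum_{H\subseteq G}f[H,i],\qquad f[H,i]=\sum_{E'\subseteq E(H)}(-1)^{e(H)-|E'|}f_i(E'). \tag{1}$$

The first sum is over patterns of radius at most $R$ rooted at $i$, and $f_i(E')$ is the value on the graph with edge set $E'$. Thus $f[H,i]$ measures the joint interaction of the ties in $H$.

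**Definition 2.1 (Regular statistics and features).** *A local statistic is* regular *if*

$$|f[H,i]|\le\max_{v\in V(H)}J(Z_v)\prod_{e\in E(H)}\omega(U_e)$$

*for functions $J\ge1$ and $\omega\ge0$ such that $\mathbb EJ^m$ and $d\,\mathbb E\omega^m$ are bounded for each integer $m\ge1$. A* feature *is a local statistic that depends only on ties and marks. For $\kappa\ge1$, its norm is*

$$\|f\|_\kappa=\sup_H|f[H]|\,(d/\kappa)^{e(H)},$$

*with the supremum over marked patterns. For vectors and matrices, take the maximum over entries.*

A feature of bounded norm is regular, with $\omega=\kappa/d$. Sums and products of regular statistics are regular (Appendix A.1).

**Example 2.1 (Bounded degree).** Let $d$ be bounded. Suppose that $|f_i|\le J(Z_i)c^{N_i}$, where $J$ is as above, $c\ge 1$ is constant, and $N_i$ is the number of ties in the $R$-neighborhood of $i$. Then (1) shows that $f$ is regular with $\omega=1+c$. In particular, *every bounded feature has bounded norm* for $\kappa=2\sup_n d$. This covers treated fractions, threshold indicators, $R$ rounds of complex contagion, and logistic functions of any of them.

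**Example 2.2 (Any density).** Fixed polynomials in the counts $y_i/d$ and the walk exposures $d^{-r}(G^r\boldsymbol a)_i$, $r\le R$, have bounded norm. So do the infection probabilities in Section 4.

We model the response by a known feature, $\mathbb E[Y_i\mid G,\boldsymbol w]=h_i(\beta_0)$. Suppose that treatments are randomized independently, with probabilities in $(0,1)$ depending on $X_i$. Then evaluating $h_i(\beta_0)$ at an assignment $\boldsymbol a$ gives $\mathbb E[Y_i(\boldsymbol a)\mid G,\boldsymbol X]$.

### 2.2 THE NETWORK MODEL AND IDENTIFICATION FROM ARD

Let $\mathbf t(w)\in\{0,1\}^T$ record group membership. Define the expected ARD profile and the trait mixing matrix by

$$\lambda(\xi)=\mathbb E[\mathbf t(w_2)W(\xi,\xi_2)],\qquad Q=\mathbb E[\mathbf t(w_1)\lambda(\xi_1)^\top].$$

**Assumption 2.2 (Low-rank network with spanning traits).**

*G1. $0\le W\le L$ and $1\le d\le n/L$, where $L\ge1$.*

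*G2. $W(\xi,\xi')=\xi^\top P\xi'$ for a symmetric matrix $P$, and $\Omega=\mathbb E[\mathbf t(w_1)\xi_1^\top]$ has rank $K$.*

*G3. $Q\ne0$, and its nonzero eigenvalues have modulus at least $\gamma>0$.*

The analyst does not know $K$, $P$, or the law of $(w,\xi)$. The model includes blockmodels, their degree-corrected and mixed-membership versions, and random dot product graphs. For a blockmodel, G2 is the full-column-rank condition in WLCM's Lemma A.5; we do not need their separation condition. G3 is automatic when $P\neq0$ and the law of $(w,\xi)$ are fixed.

**Lemma 2.3.** *Under G2, $W(\xi,\xi')=\lambda(\xi)^\top Q^+\lambda(\xi')$, where $Q^+$ is the Moore–Penrose inverse.*

*Proof.* We have $\lambda(\xi)=\Omega P\xi$ and $Q=\Omega P\Omega^\top$. Since $\Omega$ has a left inverse, $QQ^+Q=Q$ gives $P\Omega^\top Q^+\Omega P=P$. □

### 2.3 THE LIMITS OF NETWORK-MODEL ESTIMATION

Fix $P$ and a law of $(w,\xi^\circ)$ satisfying Assumption 2.2, such as a blockmodel. Put $\xi_i=\vartheta_i\xi_i^\circ$, where the sociabilities $\vartheta_i$ are independent draws from an unknown law $\nu$ on $[1/2,1]$. This multiplies $Q$ by $(\mathbb E\vartheta)^2$, so these models satisfy Assumption 2.2 with common constants. Let $\mathcal D$ denote the 1-Wasserstein distance.

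**Proposition 2.4.** *In this family there is $c>0$ such that, for large $n$, every estimator $\widehat\nu$ based on the complete graph, the marks, and the $\xi_i^\circ$ satisfies*

$$\sup_\nu P\left(\mathcal D(\widehat\nu,\nu)\ge\frac{c\log\log n}{\sqrt d\,\log n}\right)\ge\frac13.$$

In this distance, no estimator attains $s(n)=o(n^{-1/2})$ over the family when $d\le n/(\log n)^2$. The results below hold along every sequence of these graph models.

## 3 INFERENCE

### 3.1 TREE-BASED PROXY MOMENTS

For $k\in\{0,1,\dots\}^T$, write $|k|=\sum_tk_t$, $k!=\prod_tk_t!$, $\lambda^k=\prod_t\lambda_t^{k_t}$, and $(y)_k=\prod_ty_t(y_t-1)\cdots(y_t-k_t+1)$. Define the arrays

$$\widehat F(w,k)=\frac1n\sum_i\mathbf 1\{w_i=w\}\frac{(y_i)_k}{d^{|k|}},\qquad F_0(w,k)=\mathbb E[\mathbf 1\{w_1=w\}\lambda(\xi_1)^k].$$

For an array $F$, let $Q(F)$ be the symmetric part of the matrix with entries $\sum_{w\in\mathcal T_s}F(w,\mathbf e_t)$, where $\mathbf e_t$ is a unit vector. Then $Q(F_0)=Q$.

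Let $B(F)$ invert the leading eigenvalues of $Q(F)$, ordered by modulus, and set the others to zero. At $F_0$ we retain $\operatorname{rank}Q$ eigenvalues, so $B(F_0)=Q^+$. At $\widehat F$ we retain those with modulus above $n^{-1/4}\|Q(\widehat F)\|_{\rm op}$. Derivatives in $F$ hold the number retained fixed.

Let $\tau$ be a rooted tree with ordered children, in which vertex $v$ has mark $w_v$ and $c_v$ children. A labeling $\sigma$ places a trait $\sigma(v,u)$ at the $v$-end of each edge $vu$, for both ends. Let $k_v(\sigma)$ count the traits placed at $v$. Set

$$N(\tau;F)=\sum_\sigma\prod_{v}F(w_v,k_v(\sigma))\prod_{uv\in E(\tau)}B(F)_{\sigma(u,v),\sigma(v,u)}.$$

For a feature $f$ of radius $R$, define

$$\Theta(f;F)=\sum_{\tau:\ \text{depth}\le R}\frac{f[\tau]\,d^{e(\tau)}}{\prod_vc_v!}\,N(\tau;F),\qquad\widehat\Theta(f)=\Theta(f;\widehat F). \tag{2}$$

The sum defining $\widehat\Theta(f)$ is finite, because $\widehat F(w,k)=0$ once $|k|$ exceeds every unit's total count. The powers of $d$ cancel, so the scale need not be known to compute it.

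Differentiating (2) gives a function of each unit's own report,

$$(\mathcal I_Ff)_i=\sum_k\frac{\partial\Theta(f;F)}{\partial F(w_i,k)}\,\frac{(y_i)_k}{d^{|k|}}.$$

Write $\mathcal I=\mathcal I_{F_0}$ and $\widehat{\mathcal I}=\mathcal I_{\widehat F}$.

**Proposition 3.1 (Feature means from ARD).** *Under Assumption 2.2, for any fixed $R$ and $\kappa$,*

$$\sup_f|\widehat\Theta(f)-\mathbb Ef_1|=O_P(n^{-1/2}),$$

$$\sup_f\Big|\widehat\Theta(f)-\mathbb Ef_1-\frac1n\sum_i\{(\mathcal If)_i-\mathbb E(\mathcal If)_i\}\Big|=O_P(n^{-1}),$$

*where the suprema are over features of radius $R$ with $\|f\|_\kappa\le1$.*

At bounded degree, one round of ARD therefore estimates the means of all bounded functions of the $R$-step marked neighborhood, simultaneously and at the parametric rate.

To estimate $\beta_0\in\mathbb R^p$, choose weights $z_i=z(w_i,y_i)\in\mathbb R^p$ and set

$$m_n(\beta)=\frac1n\sum_iz_iY_i-\widehat\Theta(zh(\beta)),\qquad\widehat\beta\in\arg\min_{\beta\in\mathcal B}|m_n(\beta)|^2. \tag{3}$$

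It matters that the weight on $Y_i$ is observed. If one instead holds $Y_i$ fixed and averages a logistic score $(Y_i-\Lambda(V_i^\top\beta_0))V_i$ over a latent exposure $V_i$, the result has conditional mean $-\operatorname{Cov}(\Lambda(V_i^\top\beta_0),V_i\mid\boldsymbol w,\boldsymbol y)$. This need not vanish.

### 3.2 ASYMPTOTICS WITHOUT A GRAPH-LEARNING RATE

Define

$$\psi_i=z_iY_i-\big(\mathcal I(zh(\beta_0))\big)_i,\qquad\Gamma_n=\operatorname{Var}\Big(\frac1n\sum_i\psi_i\Big),\qquad D_n=\mathbb E[z_1\nabla h_1(\beta_0)^\top].$$

**Assumption 3.2 (Conditions on the response model).**

***(A) Specification***

*A1. $Y$ is a regular statistic of radius $R$ with $\mathbb E[Y_i\mid G,\boldsymbol w]=h_i(\beta_0)$, and $\beta_0$ is interior to a compact convex set $\mathcal B$.*

*A2. The feature $h(\beta)$ has radius $R$ and is twice continuously differentiable in $\beta$. The norms $\|z\|_\kappa$ and $\sup_{\beta}\|\partial_\beta^lh(\beta)\|_\kappa$, $l=0,1,2$, are bounded.*

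***(B) Identification and nondegeneracy***

*B1. For each $\epsilon>0$, $\liminf_n\inf_{|\beta-\beta_0|\ge\epsilon}|\mathbb E[z_1(h_1(\beta)-h_1(\beta_0))]|>0$.*

*B2. The singular values of $D_n$ and $n\Gamma_n$ are bounded away from zero for large $n$.*

***(C) Outcome covariances, used only for standard errors***

*C1. There is a known feature $u(\beta)$ of fixed radius, bounded and Lipschitz in $\beta$ in the norm $\|\cdot\|_\kappa$, such that*

$$u_i(\beta_0)=\sum_{j\ne i}z_iz_j^\top\operatorname{Cov}(Y_i,Y_j\mid G,\boldsymbol w).$$

Conditionally uncorrelated outcomes satisfy C1 with $u=0$, whatever their conditional variances. The condition on $\Gamma_n$ follows from the one on $D_n$ if outcomes contain additive independent noise of fixed variance $\sigma^2>0$. Indeed, then $n\Gamma_n\succeq\sigma^2\mathbb Ez_1z_1^\top$, while $|c^\top D_n|^2\le\mathbb E(c^\top z_1)^2\,\mathbb E|\nabla h_1(\beta_0)|^2$ and the last factor is bounded.

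**Theorem 3.3 (Z-estimation from ARD in a single network).** *Under Assumptions 2.2 and 3.2(A)–(B), $\widehat\beta-\beta_0=O_P(n^{-1/2})$ and*

$$\Gamma_n^{-1/2}D_n(\widehat\beta-\beta_0)\to_dN(0,I_p).$$

*If (C) also holds, the limit remains valid with $\widehat D_n=\widehat\Theta(z\nabla h(\widehat\beta)^\top)$ and with $\widehat\Gamma_n$ from (4) in place of $D_n$ and $\Gamma_n$.*

Uncertainty about the network enters $\Gamma_n$ at first order through $\mathcal I$, as in classical two-step estimation (Newey and McFadden, 1994). The proof is in Appendix A.5.

**Standard errors without observed ties.** A sandwich estimator that sums over dependent pairs of units needs to know which pairs are close. We sum over overlapping patterns instead, and estimate that sum by (2). For vector features $f,f'$, define the features

$$f_i^{\#}=\sum_{H\subseteq G}v(H)f[H,i],\qquad(f\diamond f')_i=\sum_{j}\sum_{\substack{H,H'\subseteq G\\V(H)\cap V(H')\ne\emptyset}}f[H,i]\,f'[H',j]^\top.$$

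Put

$$\widehat V(f)=\widehat\Theta(f\diamond f)-\widehat\Theta(f^\#)\widehat\Theta(f^\#)^\top,\qquad\widehat\phi=zh(\widehat\beta)-\widehat{\mathcal I}(zh(\widehat\beta)),$$

$$\widehat\Sigma=\frac1n\sum_iz_iz_i^\top Y_i^2-\widehat\Theta(zz^\top h(\widehat\beta)^2)+\widehat\Theta(u(\widehat\beta)).$$

Then

$$\widehat\Gamma_n=\text{the symmetric part of }\ n^{-1}\{\widehat V(\widehat\phi)+\widehat\Sigma\}. \tag{4}$$

### 3.3 POLICY VALUES

Let $g(\beta)$ be a scalar feature satisfying the conditions on $h$ in A2. For the global treatment effect, $g$ is $h$ with everyone treated minus $h$ with no one treated. The realized-graph value, the population value, and their common estimator are

$$\Psi_1=\frac1n\sum_ig_i(\beta_0),\qquad\Psi_0=\mathbb E\Psi_1,\qquad\widehat\Psi=\widehat\Theta(g(\widehat\beta)).$$

Write $g=g(\beta_0)$, $\widehat g=g(\widehat\beta)$, $\ell^\top=\mathbb E[\nabla g_1(\beta_0)]^\top D_n^{-1}$, and $\widehat\ell^\top=\widehat\Theta(\nabla g(\widehat\beta))^\top\widehat D_n^{-1}$.

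**Corollary 3.4.** *Suppose Assumptions 2.2 and 3.2(A)–(B) hold. For $\delta\in\{0,1\}$, let*

$$\sigma_\delta^2=\frac1n\operatorname{Var}\sum_i\{(\mathcal Ig)_i-\delta g_i+\ell^\top\psi_i\}.$$

*Then $\sigma_\delta$ is bounded. If it is also bounded away from zero, $\sqrt n(\widehat\Psi-\Psi_\delta)/\sigma_\delta\to_dN(0,1)$. Under (C), one may replace $\sigma_\delta^2$ by $\widehat V(\widehat{\mathcal I}\widehat g-\delta\widehat g+\widehat\ell^\top\widehat\phi)+\widehat\ell^\top\widehat\Sigma\widehat\ell$.*

WLCM reach the realized-graph value when its deviation from the model average is negligible. The case $\delta=1$ includes that deviation in the variance.

## 4 A WORKED EXAMPLE: DIFFUSION

Treated units are seeds, and tie $e$ transmits when its uniform shock satisfies $U_e\le q=\beta/d$. Let $Y_i=1$ if $i$ is a seed or is joined to one by a path of at most $R$ transmitting ties, and $Y_i=0$ otherwise. Take $z=1$ and $\mathcal B=[0,\bar\beta]$, where $\bar\beta/d\le\bar q$ for a constant $\bar q<1$.

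**Corollary 4.1.** *Suppose Assumption 2.2 holds, $0<\beta_0<\bar\beta$, and $\mathbb E[(1-a_1)a_2W(\xi_1,\xi_2)]\ge c_0>0$. Then all of Assumption 3.2 holds. Hence $\widehat\beta$ is root-$n$ consistent and its Wald interval is asymptotically valid, at every density allowed by G1.*

Here the tree sum reduces to a recursion. Start from $x^{(0)}=0\in\mathbb R^T$ and, for $r=1,\dots,R$, compute

$$x_t^{(r)}=\sum_s\frac{B(\widehat F)_{ts}}{nd}\sum_{j:\,y_{js}>0}y_{js}\Big[1-(1-a_j)\prod_{t'}\big(1-qx_{t'}^{(r-1)}\big)^{y_{jt'}-\mathbf 1\{t'=s\}}\Big].$$

Then

$$\widehat\Theta(h(\beta))=\frac1n\sum_i\Big[1-(1-a_i)\prod_t\big(1-qx_t^{(R)}\big)^{y_{it}}\Big]. \tag{5}$$

The estimator matches (5) to the observed infection rate. After one eigendecomposition, each trial value of $\beta$ costs $O(nT^2R)$ operations. The entries of $x^{(r)}$ need not lie in $[0,1]$, because $B(\widehat F)$ can have negative entries.

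## 5 CONCLUSION

In a bounded low-rank network with spanning traits, ARD support root-$n$ inference for regular, identified response models of any fixed radius. This holds even where the latent distribution can be learned at best at a logarithmic rate. The mean response depends on that distribution through a convergent series of moments, and the counts estimate these moments directly.

Several limitations remain. First, G2 requires at least as many traits as latent dimensions, and we do not treat its failure. Second, at growing degree Definition 2.1 is a real restriction: we make no claim there for hard thresholds, logistic links, or division by a unit's own degree. Third, heavy-tailed degrees, continuous covariates, and unbounded radius are outside the theory. Fourth, our constants grow rapidly with $R$ and $L$, and we have not studied finite-sample performance.

## A BACKGROUND AND PROOFS

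Assumption 2.2 is in force throughout, and $n$ is sufficiently large. Constants $c,C$ do not depend on $n$ and may change between lines. We often use $v(H)\le e(H)+1\le2^{e(H)}$ for connected $H$.

### A.1 PATTERN EXPANSIONS

Möbius inversion gives (1) with the first sum over all edge subsets of $G$. Suppose that an edge of $H$ has an endpoint at distance more than $R$ from $i$ in $H$. Toggling this edge does not change the $R$-neighborhood of $i$ in any subgraph of $H$. The terms of $f[H,i]$ therefore cancel in pairs, which leaves only the patterns in (1).

Products have coefficients $(ff')[H,i]=\sum_{H_1\cup H_2=H}f[H_1,i]f'[H_2,i]$. Each edge of $H$ lies in $H_1$ only, in $H_2$ only, or in both. A product of regular statistics is thus regular, with envelopes $(J+J')^2$ and $\omega+\omega'+\omega\omega'$; Cauchy–Schwarz bounds the moments of $\omega\omega'$. For sums, use $J+J'$ and $\omega+\omega'$.

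For features, the same count and $2\kappa/d+\kappa^2/d^2\le3\kappa^2/d$ give

$$\|ff'\|_{3\kappa^2}\le\|f\|_\kappa\|f'\|_\kappa,\qquad\|f\diamond f'\|_{6\kappa^2}\le\|f\|_\kappa\|f'\|_\kappa,\qquad\|f^\#\|_{2\kappa}\le\|f\|_\kappa. \tag{6}$$

The middle bound also counts the at most $2^{e(H)}$ choices of the second root. If $f$ and $f'$ have radius $R$, then $f\diamond f'$ has radius $3R$.

**Lemma A.1.** *Fix $R$, $c>0$, and $m\ge0$. The sum of $v(H)^m(c/n)^{e(H)}$ over patterns on $\{1,\dots,n\}$ with root $1$ and radius at most $R$ is $O(1)$. The patterns containing a cycle contribute $O(1/n)$.*

*Proof.* Enlarging $c$ absorbs $v(H)^m$. Let $s_r$ be the sum of $(c/n)^{e(H)}$ over trees of depth at most $r$, so $s_0=1$. A tree of depth at most $r+1$ is specified by choosing, for each $j\ne1$, either nothing or a child subtree rooted at $j$. Hence

$$s_{r+1}\le(1+cs_r/n)^n\le\exp(cs_r),$$

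and $s_R$ is bounded for every $c$.

Each pattern contains a breadth-first spanning tree of depth at most $R$. If this tree has $v$ vertices and $e=v-1$ edges, at most $ve/2\le ne/2$ edges can be added. All choices of added edges have total weight at most $(1+c/n)^{ve/2}\le\exp(ce/2)$. The nonempty choices have total weight at most $(cv^2/n)\exp(ce/2)$. Apply the tree bound with a larger $c$. □

### A.2 A CENTRAL LIMIT THEOREM FOR REGULAR STATISTICS

**Lemma A.2.** *Let $S=\sum_if_i$.*

*(i) If $f$ is scalar and regular, the $m$th cumulant of $S$ has modulus at most $C_mn$, for each $m\ge1$. The constant depends only on $m,R,L$ and the moment bounds in Definition 2.1. If $\operatorname{Var}S\ge cn$, then $(S-\mathbb ES)/\sqrt{\operatorname{Var}S}\to_dN(0,1)$.*

*(ii) If $f$ is a vector feature of bounded norm, then*

$$n^{-1}\operatorname{Var}S=\mathbb E(f\diamond f)_1-\mathbb Ef_1^\#\,(\mathbb Ef_1^\#)^\top+O(1/n).$$

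*Proof.* Write $S=\sum_\alpha X_\alpha$, where $\alpha=(H,i)$ and $X_\alpha=f[H,i]\mathbf 1\{H\subseteq G\}$. Families of these variables on disjoint vertex sets are independent.

(i) Expand the cumulant multilinearly. The joint cumulant of $X_{\alpha_1},\dots,X_{\alpha_m}$ vanishes unless the union $H^*$ of their patterns is connected. In that case $H^*$ has radius at most $2mR$ about the first root.

The joint cumulant is a fixed linear combination of products $\prod_{b}\mathbb E\prod_{l\in b}X_{\alpha_l}$, where $b$ runs over the blocks of a partition of $\{1,\dots,m\}$. Let $H_b$ be the union of the patterns in block $b$, and condition on the $Z_v$. Each edge of $H_b$ independently contributes at most $(dL/n)\max_{1\le j\le m}\mathbb E\omega^j\le c/n$. Hence

$$\mathbb E\prod_{l\in b}|X_{\alpha_l}|\le v(H^*)\,\mathbb EJ^m\,(c/n)^{e(H_b)}.$$

Since $\sum_be(H_b)\ge e(H^*)$ and $c/n\le1$, the joint cumulant has modulus at most $Cv(H^*)^m(c/n)^{e(H^*)}$. At most $(2^{e(H^*)}v(H^*))^m$ tuples have union $H^*$. Summing with Lemma A.1, and then over the first root, gives $C_mn$.

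If $\operatorname{Var}S\ge cn$, the standardized cumulants of order $m\ge3$ are $O(n^{1-m/2})$. The method of moments gives the normal limit.

(ii) The variance is the sum of $\mathbb EX_\alpha X_{\alpha'}^\top-\mathbb EX_\alpha\mathbb EX_{\alpha'}^\top$ over pairs that share a vertex. The first terms sum to $n\mathbb E(f\diamond f)_1$.

Let $\bar X_v$ be the sum of $\mathbb EX_\alpha$ over patterns with $v$ vertices. By exchangeability, the second terms sum to $\sum_{v,v'}p_{vv'}\bar X_v\bar X_{v'}^\top$, where $p_{vv'}$ is the probability that independent uniform subsets of sizes $v$ and $v'$ intersect. Bonferroni's inequalities give $|p_{vv'}-vv'/n|\le(vv'/n)^2$. Also $\sum_vv\bar X_v=n\mathbb Ef_1^\#$, and $\sum_vv^2|\bar X_v|\le Cn$ by Lemma A.1. The second terms therefore sum to $n\mathbb Ef_1^\#(\mathbb Ef_1^\#)^\top+O(1)$. □

### A.3 CONVERGENCE OF THE FACTORIAL MOMENTS

For $A\ge1$, define the array norm

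$$|F|_A=\sum_{w,k}|F(w,k)|\frac{A^{|k|}}{k!}=\sum_{j\ge0}\mu_j(F)\frac{A^j}{j!},\qquad\mu_j(F)=\sum_{w}\sum_{|k|=j}\frac{j!}{k!}|F(w,k)|.$$

The multinomial theorem gives $\mu_j(F_0)=\mathbb E(\sum_t\lambda_t(\xi_1))^j\le L^j$.

**Lemma A.3.** *For each fixed $A$, $|\mathbb E\widehat F-F_0|_A=O(1/n)$ and $\mathbb E|\widehat F-\mathbb E\widehat F|_A=O(n^{-1/2})$.*

*Proof.* The quantity $(y_1)_k$ counts ordered tuples of distinct neighbors with prescribed traits. Therefore $\mathbb E\widehat F(w,k)=\pi_{|k|}F_0(w,k)$, where

$$\pi_j=n^{-j}(n-1)(n-2)\cdots(n-j),\qquad0\le1-\pi_j\le j^2/n. \tag{7}$$

The bias has norm at most $n^{-1}\sum_jj^2(AL)^j/j!$.

Next, $(y_i)_k/k!$ counts stars centered at $i$ with $k_t$ leaves in group $t$ and no other leaves. The feature $\mathbf 1\{w_i=w\}(2A/d)^{|k|}(y_i)_k/k!$ thus has $\|\cdot\|_{2A}$-norm at most one. By Lemma A.2(i), its average has variance at most $C/n$, uniformly in $(w,k)$. Hence

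$$\mathbb E|\widehat F-\mathbb E\widehat F|_A\le\sqrt{C/n}\sum_{w,k}2^{-|k|}=|\mathcal W|\,2^T\sqrt{C/n}.\qquad\square$$

### A.4 PROOF OF PROPOSITION 3.1

We first show that the whole tree series is a smooth function of the array.

**Lemma A.4.** *Fix $R$ and $\kappa$, and let $B(F)$ retain $\operatorname{rank}Q$ eigenvalues. There are constants $A\ge1$, $\rho>0$, and $C$ with the following property. For every feature $f$ of radius $R$, the map $\Theta(f;\cdot)$ and its first two Fréchet derivatives are bounded by $C\|f\|_\kappa$ on $\{F:|F-F_0|_A\le\rho/2\}$. On this set,*

$$\|\mathcal I_Ff\|_A\le C\|f\|_\kappa,\qquad\|\mathcal I_Ff-\mathcal If\|_A\le C\|f\|_\kappa|F-F_0|_A. \tag{8}$$

*Proof.* By linearity, take $\|f\|_\kappa\le1$. Set $\rho=\min(1,\gamma/4)$ and allow complex arrays with $|F-F_0|_A<\rho$.

**The inverse.** For every $A\ge1$, we have $\|Q(F)-Q\|_{\rm op}\le|F-F_0|_A\le\gamma/4$. The nonzero eigenvalues of $Q$ have modulus in $[\gamma,L]$. The boundary of the annulus $\{\gamma/2\le|\zeta|\le L+\gamma/2\}$ is therefore at distance at least $\gamma/2$ from the spectrum of $Q$. On this boundary, $\|(\zeta-Q(F))^{-1}\|_{\rm op}\le4/\gamma$. Define

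$$B(F)=\frac1{2\pi\mathrm i}\oint\zeta^{-1}(\zeta-Q(F))^{-1}\,d\zeta.$$

For real $F$, Weyl's inequality shows that this agrees with the earlier definition. It is holomorphic in $F$, and its entries are bounded by a constant $b=b(L,\gamma)$ that does not depend on $A$.

**The series.** Fix an unmarked ordered tree. Summing over marks and edge-end labels separately at each vertex gives

$$\sum_{\text{marks}}|N(\tau;F)|\le b^{e(\tau)}\prod_v\mu_{\deg v}(F).$$

Put $x=2\kappa b$. Let $s_r$ be the sum of $x^{e(\tau)}\prod_v\mu_{c_v+1}(F)/c_v!$ over unmarked ordered trees of depth at most $r$. Decomposing at the root gives

$$s_0=\mu_1(F),\qquad s_r=\sum_{j\ge0}\mu_{j+1}(F)\frac{(xs_{r-1})^j}{j!},$$

and

$$\sum_{\tau:\ \text{depth}\le R}\frac{(2\kappa)^{e(\tau)}|N(\tau;F)|}{\prod_vc_v!}\le\sum_{j\ge0}\mu_j(F)\frac{(xs_{R-1})^j}{j!}. \tag{9}$$

We have $\mu_j(F)\le L^j+\mu_j(F-F_0)$. For $0\le s\le A/2$, we also have $(j+1)s^j\le A^{j+1}$. Hence

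$$\sum_j\mu_j(F)\frac{s^j}{j!}\le\exp(Ls)+1,\qquad\sum_j\mu_{j+1}(F)\frac{s^j}{j!}\le L\exp(Ls)+1.$$

Define the increasing sequence $\bar s_0=L+1$, $\bar s_r=L\exp(Lx\bar s_{r-1})+1$. It does not depend on $A$, so we may choose $A=\max(1,2x\bar s_{R-1})$. Induction gives $s_r\le\bar s_r$ for $r\le R-1$. Thus (9) is bounded by a constant.

**The derivatives.** Since $|f[\tau]|d^{e(\tau)}\le\kappa^{e(\tau)}$, the trees with more than $j$ edges contribute at most $C2^{-j}$ to (2). So $\Theta(f;\cdot)$ is a bounded uniform limit of holomorphic functions on the ball, and is holomorphic. By Cauchy's estimates (Mujica, 1986), a holomorphic function bounded by $C$ on a Banach-space ball of radius $\rho$ has first and second derivatives bounded by absolute multiples of $C/\rho$ and $C/\rho^2$ on the ball of half that radius.

The array with a single unit entry at $(w,k)$ has norm $A^{|k|}/k!$. Hence $\partial\Theta/\partial F(w,k)$ and its Lipschitz constant in $F$ are at most $CA^{|k|}/k!$. The coefficient of $\mathcal I_Ff$ on a star with root mark $w$ and trait counts $k$, all of whose leaves lie in trait groups, is $k!\,d^{-|k|}\partial\Theta/\partial F(w,k)$. All its other coefficients vanish. This proves (8). □

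*Proof of Proposition 3.1.* Give the vertices of a marked tree $\tau$ independent copies $(w_v',\xi_v')$ of $(w_1,\xi_1)$. Apply Lemma 2.3 on each edge and factor the expectation over vertices. This gives

$$\mathbb E\Big[\prod_v\mathbf 1\{w_v'=w_v\}\prod_{uv\in E(\tau)}W(\xi_u',\xi_v')\Big]=N(\tau;F_0).$$

Now take expectations in (1). A pattern $H$ contributes at most $(\kappa L/n)^{e(H)}$ in modulus, so the patterns with cycles contribute $O(1/n)$ by Lemma A.1. Each labeled rooted tree has $\prod_vc_v!$ orderings. Each ordered tree with $e$ edges has $n^e\pi_e$ injective labelings with root $1$. Therefore

$$\mathbb Ef_1=\sum_\tau\pi_{e(\tau)}\frac{f[\tau]d^{e(\tau)}}{\prod_vc_v!}N(\tau;F_0)+O(1/n)=\Theta(f;F_0)+O(1/n). \tag{10}$$

The last step uses (7), (9), and $e^2\le2^{e+1}$. Both errors are uniform over $\|f\|_\kappa\le1$.

By Lemma A.3, $|\widehat F-F_0|_A=O_P(n^{-1/2})$, and hence $\|Q(\widehat F)-Q\|_{\rm op}=O_P(n^{-1/2})$. By Weyl's inequality and G3, the threshold retains exactly $\operatorname{rank}Q$ eigenvalues with probability tending to one. Lemma A.4 and (10) now give the first claim. They also give, uniformly in $f$,

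$$\widehat\Theta(f)-\mathbb Ef_1=\Theta'(f;F_0)(\widehat F-\mathbb E\widehat F)+O_P(1/n),$$

where we used the bias bound in Lemma A.3. Since $\Theta'(f;F_0)\widehat F=n^{-1}\sum_i(\mathcal If)_i$, this is the second claim. □

### A.5 PROOF OF THEOREM 3.3 AND COROLLARY 3.4

We apply the preceding results with larger fixed values of $R$ and $\kappa$ as required by (6). Lemma A.1 gives $|\mathbb Ef_1|\le C\|f\|_\kappa$ for features.

**Consistency.** Let $\bar m(\beta)=\mathbb E[z_1(h_1(\beta_0)-h_1(\beta))]$. The statistic $zY$ is regular, so Lemma A.2(i) and A1 give

$$n^{-1}\sum_iz_iY_i=\mathbb E[z_1h_1(\beta_0)]+O_P(n^{-1/2}).$$

Proposition 3.1 then gives $\sup_\beta|m_n(\beta)-\bar m(\beta)|=O_P(n^{-1/2})$. Since $|m_n(\widehat\beta)|\le|m_n(\beta_0)|$, we obtain $\bar m(\widehat\beta)=o_P(1)$. By B1, $\widehat\beta\to_P\beta_0$.

**Asymptotic normality.** Proposition 3.1 and A2 give, uniformly in $\beta$,

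$$-\nabla m_n(\beta)=\widehat\Theta(z\nabla h(\beta)^\top)=D_n+O(|\beta-\beta_0|)+O_P(n^{-1/2}). \tag{11}$$

With probability tending to one, $\widehat\beta$ is interior and $\nabla m_n(\widehat\beta)$ is invertible. The first-order condition in (3) then forces $m_n(\widehat\beta)=0$. Integrate (11) along the segment from $\beta_0$ to $\widehat\beta$. This gives $\widehat\beta-\beta_0=O_P(n^{-1/2})$ and, by Proposition 3.1,

$$D_n(\widehat\beta-\beta_0)=m_n(\beta_0)+o_P(n^{-1/2})=\frac1n\sum_i(\psi_i-\mathbb E\psi_i)+o_P(n^{-1/2}). \tag{12}$$

By (8), $\psi$ is regular. For a unit vector $c$, B2 shows that $c^\top(n\Gamma_n)^{-1/2}\psi$ is also regular, and its sum has variance $n$. Lemma A.2(i) and the Cramér–Wold device give the normal limit.

**Variance estimation.** Put $\phi=zh(\beta_0)-\mathcal I(zh(\beta_0))$, so that $\psi_i=\phi_i+z_i(Y_i-h_i(\beta_0))$. The first term is a function of $(G,\boldsymbol w)$, and the second has conditional mean zero. Hence

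$$n\Gamma_n=\frac1n\operatorname{Var}\sum_i\phi_i+\Sigma_n,\qquad\Sigma_n=\frac1n\mathbb E\operatorname{Var}\Big(\sum_iz_iY_i\Bigm|G,\boldsymbol w\Big). \tag{13}$$

Under C1,

$$\Sigma_n=\mathbb E[z_1z_1^\top Y_1^2]-\mathbb E[z_1z_1^\top h_1(\beta_0)^2]+\mathbb Eu_1(\beta_0).$$

Lemma A.2(i) handles the sample average in $\widehat\Sigma$. Proposition 3.1 and Lipschitz continuity in $\beta$ handle its other two terms. Thus $\widehat\Sigma-\Sigma_n=o_P(1)$.

By A2, (6), (8), and Lemma A.3, there is a fixed $\kappa'$ with $\|\phi\|_{\kappa'}=O(1)$ and $\|\widehat\phi-\phi\|_{\kappa'}=o_P(1)$. By (6), $\widehat\phi\diamond\widehat\phi-\phi\diamond\phi$ and $\widehat\phi^\#-\phi^\#$ are $o_P(1)$ in their respective norms. The bound $|\widehat\Theta(f)|\le C\|f\|$ of Lemma A.4 holds for all $f$ at once, with probability tending to one, so it applies to these random differences. Therefore

$$\widehat V(\widehat\phi)=\widehat V(\phi)+o_P(1)=\frac1n\operatorname{Var}\sum_i\phi_i+o_P(1),$$

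by Proposition 3.1 and Lemma A.2(ii). We conclude that $n(\widehat\Gamma_n-\Gamma_n)=o_P(1)$. Equation (11) gives $\widehat D_n-D_n=o_P(1)$. The matrices $D_n$ and $n\Gamma_n$ are bounded, so B2 and Slutsky's lemma complete the proof. □

*Proof of Corollary 3.4.* Expand $\widehat\Theta(g(\widehat\beta))$ about $\beta_0$, and apply Proposition 3.1 and (12). This gives

$$\widehat\Psi-\Psi_\delta=\frac1n\sum_i(\chi_i-\mathbb E\chi_i)+o_P(n^{-1/2}),\qquad\chi=\mathcal Ig-\delta g+\ell^\top\psi.$$

The statistic $\chi$ is regular, so Lemma A.2(i) gives the variance bound and the normal limit. As in (13), $\sigma_\delta^2$ equals $\ell^\top\Sigma_n\ell$ plus $n^{-1}$ times the variance of the sum of the feature $\mathcal Ig-\delta g+\ell^\top\phi$. The preceding variance argument applies to this feature, since $\widehat\ell-\ell=o_P(1)$. □

### A.6 PROOF OF COROLLARY 4.1 AND FORMULA (5)

**Parts (A) and (C).** Let $h^\circ$ be the infection indicator when all ties transmit. Then $|h^\circ[H,i]|\le2^{e(H)}$, and

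$$Y_i=\sum_{H\subseteq G}h^\circ[H,i]\prod_{e\in E(H)}\mathbf 1\{U_e\le q\}.$$

Thus $Y$ is regular with $\omega=2\cdot\mathbf 1\{U\le q\}$. Moreover, $h(\beta)[H]=h^\circ[H](\beta/d)^{e(H)}$, which gives A2 for large enough $\kappa$. Also,

$$\operatorname{Cov}(Y_i,Y_j\mid G,\boldsymbol w)=\sum_{H,H'\subseteq G}h^\circ[H,i]\,h^\circ[H',j]\big(q^{e(H\cup H')}-q^{e(H)+e(H')}\big).$$

Only pairs sharing an edge contribute, so summing over $j\ne i$ defines a feature $u(\beta)$ of radius $3R$. At most $6^e$ triples $(H,H',j)$ have a given union with $e$ edges. Each term and its $\beta$-derivative are at most $(C/d)^e$ in modulus. This proves C1.

**Identification.** Write $W_{ij}=W(\xi_i,\xi_j)$. Given the $Z_v$, transmitting ties are independent with probabilities $\beta W_{ij}/n$, and $Y_1$ is increasing in them. Differentiating its multilinear expectation gives

$$\partial_\beta\mathbb Eh_1(\beta)=\sum_{i<j}\mathbb E\big[n^{-1}W_{ij}\mathbf 1\{ij\text{ is pivotal for }Y_1\}\big].$$

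The pair $1j$ is pivotal when $a_1=0$, $a_j=1$, and no other tie at $1$ transmits. The derivative is therefore at least $(1-1/n)c_0(1-\bar\beta L/n)^n$ throughout $\mathcal B$. This proves B1 and the condition on $D_n$.

**Nondegeneracy.** Let $S=\sum_iY_i$, and let $\Delta_eS$ be the change in $S$ when tie $e$ is switched from not transmitting to transmitting. Projecting $S$ on the independent transmission indicators gives

$$\operatorname{Var}(S\mid G,\boldsymbol w)\ge q(1-q)\sum_{e\in G}\mathbb E[\Delta_eS\mid G,\boldsymbol w]^2.$$

If $e$ joins a non-seed $i$ to a seed, this conditional mean is at least $(1-q)^{\deg i-1}$. Given the $Z_v$ and the presence of $e$, the square of this bound has expectation at least $(1-2\bar\beta L/n)^n$. By (13),

$$n\Gamma_n\ge\Sigma_n\ge\beta_0(1-\bar q)(1-1/n)\,c_0\,(1-2\bar\beta L/n)^n,$$

which is bounded away from zero. □

**The recursion.** On a tree, the infection probabilities satisfy $h^{(0)}=a$ and

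$$h^{(r)}=1-(1-a)\prod_l(1-qh_l^{(r-1)}),$$

where $h_l^{(r-1)}$ is computed in the $l$th child's subtree. The coefficient of $h^{(r)}$ is therefore $a$ on a single vertex. On a tree with child subtrees $\tau_1,\dots,\tau_j$, $j\ge1$, it is $-(1-a)\prod_l(-qh^{(r-1)}[\tau_l])$.

In (2), combine the powers of $d$ so that vertices carry unnormalized factorial moments and edges carry $B(\widehat F)/d$. Let $x_t^{(r)}$ be the sum over a child's subtree, weighted by the coefficients of $h^{(r-1)}$ and including its parent edge with label $t$ at the parent's end. Summing over children with the identities

$$\sum_k\frac{(y)_k}{k!}(-qx)^k=\prod_t(1-qx_t)^{y_t},\qquad(y)_{k+\mathbf e_s}=y_s\,(y-\mathbf e_s)_k$$

gives the recursion for $x^{(r)}$ and formula (5). □

### A.7 PROOF OF PROPOSITION 2.4

**Two separated laws.** Put $m=\lceil4\log n/\log\log n\rceil$, $\vartheta_0=3/4$, and $\eta=\min\{1/4,(6dL)^{-1/2}\}$. For $j=0,1$, let $\nu_j$ be the law of $\vartheta_0+\eta\cos\Phi_j$, where $\Phi_j$ is uniform on $\{(2l+j)\pi/m:0\le l<m\}$. The moments of $\nu_0$ and $\nu_1$ agree below order $m$, because $\mathbb E\exp(\mathrm ik\Phi_j)=0$ for $0<|k|<m$.

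For large $m$, at least half the values of $\Phi_1$ satisfy $|\sin\Phi_1|\ge1/2$. Their cosines are at distance at least $\pi/(4m)$ from every value of $\cos\Phi_0$. Hence $\mathcal D(\nu_0,\nu_1)\ge\pi\eta/(8m)$.

**Indistinguishability.** Change the law of $\vartheta_i$ from $\nu_0$ to $\nu_1$ one unit at a time. Condition on all marks, all $\xi^\circ$, and the other sociabilities. Only the ties at $i$ depend on $\vartheta_i$. They have probabilities $\vartheta_ip_j$, where $p_j\le1$ and $\sum_jp_j\le dL$. Their likelihood ratio relative to $\vartheta_i=\vartheta_0$ is

$$\prod_j\{1+(\vartheta_i-\vartheta_0)S_j\}=\sum_l(\vartheta_i-\vartheta_0)^lE_l,\qquad S_j=\frac{G_{ij}-\vartheta_0p_j}{\vartheta_0(1-\vartheta_0p_j)},$$

where $E_l$ is the $l$th elementary symmetric polynomial in the $S_j$.

Under $\vartheta_0$, the $S_j$ are independent and centered, with $\sum_j\operatorname{Var}S_j\le6dL$. The $E_l$ are therefore orthogonal, and $\mathbb EE_l^2\le(6dL)^l/l!$. The squared $L^2$ distance between the two mixed likelihood ratios is at most

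$$4\sum_{l\ge m}\frac{(6dL\eta^2)^l}{l!}\le\frac8{m!}.$$

Summing over the $n$ replacements, the two laws of the data are within total variation $n\sqrt{2/m!}$. This tends to zero, since $\log m!=(4-o(1))\log n$.

An estimator cannot be within less than $\pi\eta/(16m)$ of both $\nu_0$ and $\nu_1$. Under one of them, its error is therefore at least this large with probability at least $1/2-o(1)$. Since $\eta\ge c/\sqrt d$, the claim follows. □
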